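# FINITE-CONSTRAINT CRITERIA FOR WEAK SHARP MINIMA OF CONVEX INFINITE OPTIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with an arbitrary family of inequality constraints in a Banach space $X$, assuming that the maximal constraint violation is $L$-Lipschitz near each solution. The known characterization of weak sharp minima requires an inclusion on the whole normal cone of the solution set. We show that, given an Abadie-type equality, it is enough to check the normals generated by $k$ constraints, provided the modulus in the inclusion exceeds $\tau_k(X)L$. The loss in the modulus is at most $2\tau_k(X)L$. Here $\tau_k(X)$ is an approximate Carathéodory constant, which tends to zero exactly when $X$ is B-convex. In no infinite-dimensional $X$ does a smaller constant guarantee a uniform modulus. We also replace the weak\*-closed convex hull in the known inclusion by $k$-term combinations, up to an explicit error. Finally, for Lipschitz constraints, a test on all finite relaxations is conclusive for compactly indexed problems if and only if $X$ contains no copy of $\ell_1$, and for arbitrary index sets if and only if $X$ is reflexive. To bound the size of the relaxations, B-convexity is necessary and sufficient in addition.

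**Key words.** weak sharp minima, infinite optimization problems, approximate Carathéodory theorem, B-convexity, error bounds

**AMS subject classifications.** 49J52, 90C34, 46B20, 46N10

## 1. Introduction.

Let $X$ be a real Banach space, $\Omega\subseteq X$ a closed convex set and $Y$ a nonempty index set. Given proper, lower semicontinuous (lsc) convex functions $f,\phi_y:X\to\mathbb R\cup\{+\infty\}$, $y\in Y$, consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega,\qquad \phi_y(x)\le0\quad\forall y\in Y.\tag{1.1}$$

We assume that its optimal value $\lambda$ is finite and its solution set $S$ is nonempty. Put

$$\Psi:=\sup_{y\in Y}\max\{\phi_y,0\},\qquad r:=f-\lambda+\Psi+\mathrm d_\Omega .$$

The problem has the global weak sharp minima property with modulus $\alpha>0$ if

$$\alpha\,\mathrm d_S(x)\le r(x)\tag{1.2}$$

for all $x\in X$. The local property at $x_0\in S$ requires (1.2) near $x_0$. The bounded property requires it on each ball, with $\alpha$ depending on the ball.

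Building on the theory for one convex function [4, 18], Zheng and Yang [20] characterized (1.2) by normal cones. Li, Meng, Peng, Hu and Yao [15] weakened their assumptions to the following:

- **(B1)** $Y$ is a compact Hausdorff space, and $y\mapsto\phi_y(x)$ is upper semicontinuous for each $x$.
- **(B2)** Each $\phi_y$ is continuous at the points of $S$.

**Theorem 1.1** ([15, Theorem 4.8]). *Under* (B1) *and* (B2), *inequality* (1.2) *holds on $X$ if and only if, for each $z\in S$,*

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial f(z)+\mathrm{cl}^*\mathrm{co}\Big(\{0\}\cup\bigcup_{\phi_y(z)=0}\partial\phi_y(z)\Big)+\mathrm N_\Omega(z)\cap\mathbb B^*.\tag{1.3}$$

The full theorem in [15] treats arbitrary $Y$ by means of $\varepsilon$-subdifferentials, under a relative interior condition, and has variants for proximinal $S$ and for Hilbert spaces. Later subdifferential formulas, such as those of [6, 7], give other expressions for the right-hand side. In all these criteria every normal to $S$ has to be tested, and the number of constraints involved is not bounded.

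Our aim is to bound this number on either side of (1.3), independently of the dimension and of $Y$. We assume that $\Psi$ is finite near $S$, and hence Lipschitz near each solution, say with constant $L$. This follows from (B1) and (B2), but it requires no topology on $Y$. Let $\mathrm N_k(z)\subseteq \mathrm N_S(z)$ be the cone of normals generated by the objective, by $\Omega$ and by at most $k$ subgradients of active constraints. Without (B1), limits of almost active subgradients are used; see (4.1). Theorem 4.4 shows that the conditions

$$\mathrm N_S(z)=\mathrm{cl}^*\mathrm N_\infty(z),\qquad \alpha\mathbb B^*\cap\mathrm N_k(z)\subseteq\partial r(z)\qquad(z\in S)\tag{1.4}$$

are necessary for (1.2), and that they imply weak sharp minima as soon as $\alpha>\tau_k(X)L$. The first condition involves no modulus. The constant $\tau_k(X)$ is defined in (2.1), and Theorem 4.7 shows that it is the exact threshold in every infinite-dimensional Banach space, the case of equality being left open. For example, in $L_q$ with $1<q<\infty$, the modulus is recovered within $\eta$ from $O((L/\eta)^{\max\{2,q\}})$ constraints at a time.

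Theorem 4.4 also gives a form of (1.3) with $k$ multipliers and an error ball. Under (B1) or reflexivity, it gives a primal test on the relaxations of (1.1) with $k$ constraints. Theorem 4.8 determines the spaces in which this test is conclusive, and so identifies the cost of dropping (B1): reflexivity is needed in place of the absence of $\ell_1$.

Two restrictions should be noted. First, [15] is written for normed spaces, but its criterion can fail without completeness (Example 3.3). Second, [15] admits functions $\Psi$ that are not finite near $S$, and our finite-constraint criteria do not cover these. By Theorem 4.7, in infinite dimensions no number of constraints independent of $L$ can serve in (1.4).

The sampling argument behind our constants is Maurey's [17]. The closest geometric results are the no-dimensional Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1] and Ivanov's characterization, by nontrivial type, of the Banach spaces where it holds [12]; see also [13]. Those results produce a point near each member of a finite family of sets. Here we estimate the distance to the exact solution set of an infinite program. Splitting the inclusion into a qualitative and a quantitative part follows Hu's end-set criterion [11]. For finite-dimensional descriptions of moduli by subsets of active constraints, see [5].

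Section 2 introduces the constants, and section 3 treats a single convex function. Section 4 contains the criteria for (1.1) and the proofs of their optimality.

## 2. Notation and preliminary results.

We write $\mathbb B^*$ for the closed unit ball of $X^*$, and $U(x,\rho)$ for an open ball, with $U(x,\infty)=X$. The symbols $\mathrm{cl}$ and $\mathrm{cl}^*$ denote norm and weak\* closure. The distance, indicator and support functions of a set $A$ are $\mathrm d_A$, $\delta_A$ and $\sigma_A$, and $\mathrm d(A,A')$ is the infimum of the distances between points of two sets. Normal and tangent cones are denoted by $\mathrm N$ and $\mathrm T$, and $\mathrm{con}A:=\mathbb R_+A$.

For $k\in\overline{\mathbb N}:=\mathbb N\cup\{\infty\}$, let $\mathrm{co}_kA$ be the set of finite convex combinations of at most $k$ points of $A$. We freely use Ekeland's principle and the subdifferential sum rule with a continuous summand [18].

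A Banach space is *B-convex* if it does not contain the spaces $\ell_1^n$ uniformly. It has *type $p\in(1,2]$ with constant $T$* if $\mathbb E\|\sum\epsilon_ix_i\|\le T(\sum\|x_i\|^p)^{1/p}$ for all finite families $(x_i)$, where the $\epsilon_i$ are independent random signs. We need three classical results.

- $X$ is B-convex if and only if $X^*$ has some type $p>1$. Otherwise $X^*$ contains almost isometric copies of every $\ell_1^n$ [8, Chapter 13].
- If $X$ contains no isomorphic copy of $\ell_1$, then $\mathrm{cl}^*\mathrm{co}A=\mathrm{cl}\,\mathrm{co}A$ for every weak\*-compact $A\subseteq X^*$. This is Haydon's theorem [10] combined with Milman's theorem.
- If $X$ contains $\ell_1$ and $0<\theta<1$, there are unit vectors $e_0,e_1,\dots$ with $\|\sum a_ne_n\|\ge\theta\sum|a_n|$ for all finite sums [14].

For $k\in\mathbb N$, define

$$\kappa_k(X):=\sup\mathrm d(w,\mathrm{co}_kA),\qquad \tau_k(X):=\sup\mathrm d(\mathbb R_+w,\mathrm{co}_kA),\tag{2.1}$$

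where the suprema run over finite $A\subseteq\mathbb B^*$ and $w\in\mathrm{co}A$. Put $\kappa_\infty=\tau_\infty=0$ if $X$ contains no copy of $\ell_1$, and $\kappa_\infty=2$, $\tau_\infty=1$ otherwise. The estimates for $\kappa_k$ in the next lemma are standard; see [13, 17].

**Lemma 2.1.** *Let $k\in\mathbb N$.*

(i) *We have $\kappa_k/2\le\tau_k\le\min\{\kappa_k,1\}$, and $\tau_k>0$ if $\dim X=\infty$.*

(ii) *If $X^*$ has type $p$ with constant $T$, then $\kappa_k\le2Tk^{1/p-1}$. In a Hilbert space, $\kappa_k\le k^{-1/2}$.*

(iii) *If $X$ is not B-convex, then $\tau_k=1$.*

*Proof.* (i) The upper bound is clear. For the lower bound, replace $(A,w)$ by $((A-w)/2,0)$. If $\dim X=\infty$, the barycenter of $k+1$ affinely independent points shows that $\kappa_k>0$.

(ii) Let $W_1,\dots,W_k$ be independent $A$-valued random variables with mean $w$. Their average $u$ lies in $\mathrm{co}_kA$. Symmetrization gives $\mathbb E\|u-w\|\le\frac2k\mathbb E\|\sum\epsilon_iW_i\|\le2Tk^{1/p-1}$. In a Hilbert space, $\mathbb E\|u-w\|^2\le1/k$.

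(iii) The mean of the unit vector basis of $\ell_1^n$ has distance at least $2(1-k/n)$ from every convex combination of $k$ basis vectors. Thus $\kappa_k=2$, and (i) applies. □

**Lemma 2.2.** *Let $A\subseteq L\mathbb B^*$, $w\in\mathrm{cl}^*\mathrm{co}A$ and $k\in\overline{\mathbb N}$. If $A$ is weak\*-compact or $X$ is reflexive, then*

$$\mathrm d(w,\mathrm{co}_kA)\le\kappa_kL,\qquad\mathrm d(\mathbb R_+w,\mathrm{co}_kA)\le\tau_kL.\tag{2.2}$$

*Proof.* Suppose first that $w\in\mathrm{cl}\,\mathrm{co}A$. For $k=\infty$ both distances vanish. For finite $k$ and $\varepsilon>0$, choose a finite $A'\subseteq A$ and $w'\in\mathrm{co}A'$ with $\|w-w'\|\le\varepsilon$. Apply (2.1) to $A'+w-w'\subseteq(L+\varepsilon)\mathbb B^*$ and let $\varepsilon\downarrow0$. This settles the reflexive case by Mazur's theorem. The case $k=\infty$ follows from Haydon's theorem, or trivially if $X$ contains $\ell_1$.

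Now let $A$ be weak\*-compact and $k$ finite. For a finite-dimensional subspace $E\subseteq X$, the restrictions to $E$ of the elements of $\mathrm{co}A$ form a compact set. Hence some $w_E\in\mathrm{co}A$ agrees with $w$ on $E$. Applying (2.1) to a finite set whose convex hull contains $w_E$, we obtain $u_E,u'_E\in\mathrm{co}_kA$ and $s_E\ge0$ such that

$$\|(u_E-w)|_E\|\le\kappa_kL,\qquad\|(u'_E-s_Ew)|_E\|\le\tau_kL.$$

If $w=0$, we may take $s_E=0$. Otherwise, evaluation at a fixed vector on which $w$ is positive shows that $s_E$ is eventually bounded as $E$ increases. Since $\mathrm{co}_kA$ is weak\*-compact, cluster points of these nets give (2.2). □

## 3. Weak sharp minima for unconstrained convex problems.

In this section, $r$ is any proper lsc convex function that vanishes on a nonempty closed convex set $S$. Fix $x_0\in S$ and $0<\rho\le\infty$. The two propositions below are versions of known consequences of Ekeland's principle [2, 19]. We include the proofs to keep track of the constants.

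**Proposition 3.1.** *Suppose that $r\ge0$ and $\beta>0$. If $\|e\|\ge\beta$ whenever $x\in U(x_0,2\rho)\setminus S$ and $e\in\partial r(x)$, then $\beta\mathrm d_S\le r$ on $U(x_0,\rho)$.*

*Proof.* Otherwise $r(x)<\beta'\mathrm d_S(x)$ for some $x\in U(x_0,\rho)$ and $\beta'\in(0,\beta)$. Ekeland's principle gives a minimizer $x'$ of $r+\beta'\|\cdot-x'\|$ with $r(x')+\beta'\|x'-x\|\le r(x)$. Then $\|x'-x\|<\mathrm d_S(x)<\rho$, so $x'\in U(x_0,2\rho)\setminus S$. But $\partial r(x')$ meets $\beta'\mathbb B^*$, a contradiction. □

For $z\in S$ and $\delta\in[0,1)$, let $Q_\delta(z)$ be the set of functionals that are nonpositive on

$$\{v\in X:\ \langle n,v\rangle\ge(1-\delta)\|v\|\text{ for some }n\in\mathrm N_S(z)\text{ with }\|n\|=1\}.$$

The cone $Q_0(z)$ is the cone $[\mathrm J^*\mathrm N_S(z)]^\circ$ of [15]. In a Hilbert space it equals $\mathrm T_S(z)$.

**Proposition 3.2.** *Let $\alpha>\eta\ge0$.*

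(i) *If $\alpha\mathrm d_S\le r$ near $z\in S$, then $\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial r(z)$.*

(ii) *Let $\delta\in[0,1)$, with $\delta>0$ unless $S$ is proximinal. Suppose that*

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\mathrm{cl}\big(\partial r(z)+Q_\delta(z)+\eta\mathbb B^*\big)\quad\text{for each }z\in S\cap U(x_0,2\rho).\tag{3.1}$$

*Then $(\alpha-\eta)\mathrm d_S\le r$ on $U(x_0,\rho)$.*

*Proof.* (i) Each $x^*$ in the left-hand side satisfies $\langle x^*,x-z\rangle\le\alpha\mathrm d_S(x)\le r(x)$ near $z$. Hence it is a subgradient of $r$ at $z$.

(ii) Let $x\in U(x_0,\rho)\setminus S$. If $\delta>0$, take $\theta\in(0,1)$ so small that $q:=(1-\theta)/(1+\theta)\ge1-\delta$. If $\delta=0$, take $\theta=0$ and $q=1$. By Ekeland's principle or by proximinality, some $z\in S$ minimizes $\|x-\cdot\|+\theta\|\cdot-z\|$ on $S$ and satisfies $\|x-z\|\le\|x-x_0\|$. In particular, $z\in U(x_0,2\rho)$.

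By the sum rule, $\mathrm N_S(z)$ contains an element within $\theta$ of a unit functional norming $x-z$. Normalizing it gives a unit $n\in\mathrm N_S(z)$ with $\langle n,x-z\rangle\ge q\|x-z\|$. Thus the elements of $Q_\delta(z)$ are nonpositive at $x-z$. Applying (3.1) to $\alpha n$, we get

$$\alpha q\|x-z\|\le r(x)+\eta\|x-z\|.$$

The conclusion follows on letting $\theta\downarrow0$, or directly if $\theta=0$. □

Completeness cannot be omitted, because incomplete spaces may contain convex sets without support points [3, 9]. Here is an explicit instance.

**Example 3.3.** Let $X$ be the space of finitely supported sequences with the $\ell_2$ norm. Put $a_n=2^{-n}$ for $n\ge1$, and let $S=\{x\in X:\sum|x_n-a_n|\le1\}$. This set is closed and convex, and it contains $0$.

Let $z\in S$ and $u\in\mathrm N_S(z)\subseteq\ell_2$. The points $(a_1,\dots,a_m,0,\dots)\pm(1-2^{-m})e_n$ lie in $S$. Letting $m\to\infty$ gives $\langle u,z-a\rangle\ge\|u\|_\infty$. Since $\|z-a\|_1\le1$, it follows that $|u_n|=\|u\|_\infty$ whenever $z_n\ne a_n$, hence for all large $n$. Therefore $u=0$.

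Take $f=0$, $\Omega=X$ and the single constraint $\mathrm d_S^2\le0$. Then (1.3) holds for every $\alpha$, whereas (1.2) holds for none. So [15, Theorem 4.8(I)] is not valid in all normed spaces.

## 4. Weak sharp minima for convex infinite programs.

We return to (1.1) and put

$$\psi:=f-\lambda+\mathrm d_\Omega,\qquad D:=\{x\in\Omega:f(x)\le\lambda\}.$$

Then $\psi\le0$ on $D$, and $r=\psi+\Psi$ vanishes on $S=D\cap\{\Psi=0\}$. Adjoin to $Y$ an isolated index whose constraint function is $0$, and call the enlarged set $\tilde Y$. Thus $\Psi=\sup_{y\in\tilde Y}\phi_y$.

### 4.1. Subgradients of the residual function.

For $x\in\mathrm{dom}\Psi$ and $\varepsilon\ge0$, define

$$K_\varepsilon(x):=\{w\in X^*:\ \Psi(x)-\varepsilon+\langle w,\cdot-x\rangle\le\phi_y\text{ for some }y\in\tilde Y\},\qquad K(x):=\bigcap_{\varepsilon>0}\mathrm{cl}^*K_\varepsilon(x).$$

The following is a form of Valadier's formula; compare [7] and [18, Theorem 2.4.18].

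**Lemma 4.1.** (i) *Let $\Psi$ be $L$-Lipschitz near $x$. Then $K_\varepsilon(x)\subseteq(L+c\varepsilon)\mathbb B^*$ for some $c$ independent of $\varepsilon$. The set $K(x)$ is weak\*-compact, and $\partial\Psi(x)=\mathrm{cl}^*\mathrm{co}K(x)$. Under* (B1), *$K(x)=K_0(x)$.*

(ii) *Under* (B1) *and* (B2), *$\Psi$ is Lipschitz near each point of $S$.*

*Proof.* (i) Since $K_\varepsilon(x)\subseteq\partial_\varepsilon\Psi(x)$, we obtain the bound, the compactness and the inclusion $K(x)\subseteq\partial\Psi(x)$.

Fix $v\in X$, and put $x_t=x+tv$ for small $t>0$. Choose $y\in\tilde Y$ with $\phi_y(x_t)\ge\Psi(x_t)-t^2$. As $\phi_y$ is bounded above near $x_t$, it has a subgradient $w_t$ there, and

$$\Psi(x_t)-t^2+\langle w_t,\cdot-x_t\rangle\le\phi_y\le\Psi.$$

This shows that the $w_t$ are bounded, and that $w_t\in K_{\varepsilon(t)}(x)$ with $\varepsilon(t)\to0$. Evaluation at $x$ gives $\langle w_t,v\rangle\ge\Psi'(x;v)-t$. Hence a weak\* cluster point $w$ lies in $K(x)$ and satisfies $\langle w,v\rangle\ge\Psi'(x;v)$. So $K(x)$ and $\partial\Psi(x)$ have the same support function.

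Assume (B1) and let $w\in K(x)$. Choose nets $\varepsilon_i\to0$ and $w_i\in K_{\varepsilon_i}(x)$, with $w_i\to w$ weak\* and with the corresponding indices converging to some $y$. Upper semicontinuity gives $\Psi(x)+\langle w,\cdot-x\rangle\le\phi_y$. Thus $w\in K_0(x)$.

(ii) Let $z\in S$ and $v\in X$. By (B2), each $y$ admits $t_y>0$ with $\phi_y(z+t_yv)<1$. By (B1), finitely many of the open sets $\{y':\phi_{y'}(z+t_yv)<1\}$ cover $Y$. Convexity then gives $\Psi(z+tv)\le1$ for small $t>0$. So the closed convex set $\{\Psi\le1\}-z$ is absorbing, and it is a neighborhood of $0$ by Baire's theorem. A convex function bounded near $z$ is Lipschitz near $z$. □

For $z\in S$ near which $\Psi$ is finite, put

$$\begin{aligned}G(z)&:=\partial f(z)+\mathrm N_\Omega(z)\cap\mathbb B^*,\\ E_k(z)&:=G(z)+\mathrm{co}_kK(z),\\ \mathrm N_k(z)&:=\mathrm N_D(z)+\mathrm{con}\,\mathrm{co}_kK(z).\end{aligned}\tag{4.1}$$

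Note that $0\in K(z)$, $G(z)\subseteq\mathrm N_D(z)$ and $\mathrm N_k(z)\subseteq\mathrm N_S(z)$. The sum rule gives

$$\partial r(z)=G(z)+\mathrm{cl}^*\mathrm{co}K(z).\tag{4.2}$$

Under (B1), $K(z)$ consists of $0$ and the subgradients of the active constraints. In that case (4.2) is the right-hand side of (1.3).

For $L>0$ and $\alpha>\tau_kL$, define

$$\beta:=\frac{\alpha-\tau_kL}{1+\tau_k},\qquad\mu:=\max\Big\{\alpha-\kappa_kL,\ \frac{\alpha\beta}{\beta+2L}\Big\}>0.\tag{4.3}$$

Let $\mathcal A_k$ be the family of finite sums $\ell=\ell_0+\sum_{i}t_i\ell_i$ with at most $k$ indices $i$ and $t_i\ge0$. Here $\ell_0$ is a continuous affine function that is nonpositive on $D$, and each $\ell_i$ is a continuous affine minorant of some $\phi_{y_i}$, $y_i\in\tilde Y$. The linear part of $\ell$ is denoted by $\nabla\ell$.

The next proposition is the main step. We shall also apply it to a linearized problem, so we state it for any proper lsc convex $\psi$ and closed convex $D$ such that $\psi\le0$ on $D$ and $r=\psi+\Psi$ vanishes on $S=D\cap\{\Psi=0\}$.

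**Proposition 4.2.** *Assume that* (B1) *holds or that $X$ is reflexive. Let $k\in\overline{\mathbb N}$, $x_0\in S$, $0<\rho\le\infty$ and $U:=U(x_0,4\rho)$. Suppose that $\Psi$ is $L$-Lipschitz on $U$, that $\alpha>\tau_kL$, and that*

$$\alpha\ell(x)\le\|\nabla\ell\|\,r(x)\quad\text{for all }x\in U\cap\mathrm{dom}\,r\text{ and }\ell\in\mathcal A_k.\tag{4.4}$$

*Then $\mu\mathrm d_S\le r$ on $U(x_0,\rho)$.*

*Proof.* Below, take $\varepsilon=0$ if (B1) holds, and let $\varepsilon\downarrow0$ otherwise. In either case, for $x\in U$, Lemma 2.2 applies to $K_\varepsilon(x)$ and its translates, and $\partial\Psi(x)\subseteq\mathrm{cl}^*\mathrm{co}K_\varepsilon(x)$.

*Step 1.* Let $x\in U\cap\mathrm{dom}\,r$. If $x\notin D$, separation gives an affine $\ell_0\le0$ on $D$ with $\|\nabla\ell_0\|=1$ and $\ell_0(x)=\mathrm d_D(x)$. If $\Psi(x)>0$, consider $\Psi(x)-\varepsilon+\langle w,\cdot-x\rangle$ with $w\in K_\varepsilon(x)$. Applying (4.4) to these functions, we find that $r>0$ on $U\setminus S$ and

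$$\alpha\mathrm d_D\le r,\qquad\alpha\Psi\le Lr\qquad\text{on }U.\tag{4.5}$$

Since $r(x_0)=0$, convexity gives $r\ge0$ on $X$.

*Step 2.* Let $x\in U\setminus S$ and $e\in\partial r(x)$. Write $e=g+w$ with $g\in\partial\psi(x)$ and $w\in\partial\Psi(x)$. For each $u\in\mathrm{co}_kK_\varepsilon(x)$, the function

$$\ell=[\psi(x)+\langle g,\cdot-x\rangle]+[\Psi(x)-\varepsilon+\langle u,\cdot-x\rangle]$$

belongs to $\mathcal A_k$. Hence (4.4) gives $\|g+u\|\ge\alpha(1-\varepsilon/r(x))$. By the first estimate in (2.2),

$$\alpha(1-\varepsilon/r(x))\le\|e\|+\kappa_k(L+c\varepsilon).$$

Thus $\|e\|\ge\alpha-\kappa_kL$. Proposition 3.1 yields $(\alpha-\kappa_kL)\mathrm d_S\le r$ on $U(x_0,2\rho)$; this is trivial if $\alpha\le\kappa_kL$.

*Step 3.* Consider $r_1:=\delta_D+\Psi$. Let $x\in U\setminus S$ and $e\in\partial r_1(x)$. Then $x\in D$, so $0<r(x)\le\Psi(x)$. Write $e=g+w$ with $g\in\mathrm N_D(x)$ and $w\in\partial\Psi(x)$. For all $s\ge0$ and $u\in\mathrm{co}_kK_\varepsilon(x)$, the function $\Psi(x)-\varepsilon+\langle sg+u,\cdot-x\rangle$ belongs to $\mathcal A_k$. Therefore

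$$\|sg+u\|\ge\alpha(1-\varepsilon/\Psi(x)).$$

Now $-g$ lies in the weak\*-closed convex hull of $K_\varepsilon(x)-e$. The second estimate in (2.2) gives

$$\inf_{s,u}\|u-e+sg\|\le\tau_k(L+c\varepsilon+\|e\|).$$

Consequently $\alpha\le\|e\|+\tau_k(L+\|e\|)$, that is, $\|e\|\ge\beta$. Proposition 3.1, applied to $r_1$, gives $\beta\mathrm d_S\le\Psi$ on $D\cap U(x_0,2\rho)$.

*Step 4.* Let $x\in U(x_0,\rho)$. Choose $x_n\in D$ with $\|x-x_n\|\le\|x-x_0\|$ and $\|x-x_n\|\to\mathrm d_D(x)$. Then $x_n\in U(x_0,2\rho)$, and Step 3 gives

$$\mathrm d_S(x)\le\|x-x_n\|+\frac{\Psi(x)+L\|x-x_n\|}{\beta}.$$

Passing to the limit and using (4.5), we obtain $\mathrm d_S(x)\le(1+2L/\beta)r(x)/\alpha$. Together with Step 2, this proves the assertion. □

### 4.2. Characterizations by finitely many constraints.

For a finite set $F\subseteq Y$, put

$$S_F:=\{x\in D:\phi_y(x)\le0\text{ for each }y\in F\}\supseteq S.$$

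At a point $z\in S$ we consider a condition on multipliers, a condition on normals and a condition on relaxations.

- **(M$_k$)** $\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\mathrm{cl}(E_k(z)+\eta\mathbb B^*)$.
- **(N$_k$)** $\mathrm N_S(z)=\mathrm{cl}^*\mathrm N_\infty(z)$ and $\alpha\mathbb B^*\cap\mathrm N_k(z)\subseteq\partial r(z)$.
- **(R$_k$)** On some neighborhood of $z$, $\alpha\mathrm d_{S_F}\le r$ for all finite $F\subseteq Y$ with $|F|\le k$.

**Proposition 4.3.** *Let $k\in\overline{\mathbb N}$ and $\alpha>0$, and let $\Psi$ be $L$-Lipschitz near $z\in S$.*

(i) *If* (1.2) *holds near $z$, then* (N$_k$) *and* (R$_k$) *hold, and* (M$_k$) *holds with $\eta=\kappa_kL$. For finite $k$, the closure in* (M$_k$) *can be omitted.*

(ii) *If $\alpha>\tau_kL$ and* (N$_k$) *holds, then $\mu\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial r(z)$.*

(iii) *The same conclusion follows from $\alpha>\tau_kL$ and* (R$_k$), *provided that* (B1) *holds or $X$ is reflexive.*

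*Proof.* (i) Condition (R$_k$) follows from $S\subseteq S_F$. By Proposition 3.2(i) and (4.2),

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial r(z)\subseteq\mathrm{cl}^*\mathrm N_\infty(z)\subseteq\mathrm N_S(z).$$

This gives (N$_k$). Lemma 2.2, applied to $K(z)$, gives (M$_k$). For finite $k$, the distance to the weak\*-compact set $\mathrm{co}_kK(z)$ is attained, so no closure is needed.

(ii) We apply Proposition 4.2 to the data

$$\psi':=\sigma_{G(z)},\qquad D':=\mathrm T_D(z),\qquad Y':=K(z),\qquad\phi'_w:=\langle w,\cdot\rangle.$$

With its weak\* topology, $Y'$ satisfies (B1), whatever $Y$ may be. The function $\Psi'=\sigma_{K(z)}$ is $L$-Lipschitz on $X$. By (N$_k$) we have $0\in\partial r(z)$. So $G(z)\neq\emptyset$ and $r':=\psi'+\Psi'=\sigma_{\partial r(z)}\ge0$.

Since $G(z)\subseteq\mathrm N_D(z)$, we have $\psi'\le0$ on $D'$. Hence $r'$ vanishes on $S':=D'\cap\{\Psi'=0\}$. This set is the polar cone of $\mathrm N_\infty(z)$, so $S'=\mathrm T_S(z)$ by the first part of (N$_k$).

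Every $\ell$ in the family $\mathcal A_k$ of the new data satisfies $\nabla\ell\in\mathrm N_k(z)$ and $\ell(0)\le0$. The second part of (N$_k$) therefore gives

$$\alpha\ell(v)\le\alpha\langle\nabla\ell,v\rangle\le\|\nabla\ell\|\,r'(v)\quad\text{for each }v\in\mathrm{dom}\,r'.$$

Proposition 4.2, with $x_0=0$ and $\rho=\infty$, yields $\mu\mathrm d_{\mathrm T_S(z)}\le\sigma_{\partial r(z)}$. Each element of $\mu\mathbb B^*\cap\mathrm N_S(z)$ is majorized by $\mu\mathrm d_{\mathrm T_S(z)}$. Hence it belongs to the weak\*-closed convex set $\partial r(z)$.

(iii) Each $\ell\in\mathcal A_k$ is nonpositive on some $S_F$ with $|F|\le k$, so $\ell\le\|\nabla\ell\|\mathrm d_{S_F}$. Thus (R$_k$) implies (4.4) near $z$. Apply Propositions 4.2 and 3.2(i). □

We can now state the main theorem. The choice $\rho=\infty$ gives the global property. Finite values of $\rho$ give the local and bounded properties.

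**Theorem 4.4.** *Let $\alpha,L>0$, $k\in\overline{\mathbb N}$, $x_0\in S$ and $0<\rho\le\infty$. Suppose that $\Psi$ is $L$-Lipschitz near each point of $S\cap U(x_0,2\rho)$.*

(I) *If* (1.2) *holds on $U(x_0,\rho)$, then each $z\in S\cap U(x_0,\rho)$ satisfies* (N$_k$), (R$_k$) *and* (M$_k$), *the last with $\eta=\kappa_kL$.*

(II) *Let $\alpha>\tau_kL$, and suppose that one of the following holds:*

- (N$_k$) *holds at each $z\in S\cap U(x_0,2\rho)$;*
- (R$_k$) *holds at each such $z$, and either* (B1) *holds or $X$ is reflexive.*

*Then $\mu\mathrm d_S\le r$ on $U(x_0,\rho)$, where $\mu$ is given by* (4.3). *In particular, $\mu>0$ and $\mu\ge\alpha-2\tau_kL$.*

(III) *Let $0\le\eta<\alpha$ and $\delta\in[0,1)$, with $\delta>0$ unless $S$ is proximinal. Then $(\alpha-\eta)\mathrm d_S\le r$ on $U(x_0,\rho)$ if each $z\in S\cap U(x_0,2\rho)$ satisfies* (M$_k$), *or merely*

$$\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\mathrm{cl}\big(E_k(z)+Q_\delta(z)+\eta\mathbb B^*\big).$$

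(IV) *Let $X$ be a Hilbert space, $k\in\mathbb N$ and $\eta:=L/\sqrt k<\alpha$. If* (1.2) *holds on $U(x_0,\rho)$, then, for all $z\in S\cap U(x_0,\rho)$ and $m\in\mathbb N$,*

$$(\alpha-\eta)\mathbb B^*\subseteq E_{mk}(z)+\mathrm T_S(z)+\eta(\eta/\alpha)^{m-1}\mathbb B^*.\tag{4.6}$$

*Proof.* Assertion (I) is Proposition 4.3(i). Assertion (II) follows from Proposition 4.3(ii), (iii) and Proposition 3.2(ii), the latter with $\mu$ in place of $\alpha$, $\eta=0$ and any $\delta>0$. Assertion (III) follows from Proposition 3.2(ii), because $E_k(z)\subseteq\partial r(z)$.

For (IV) we iterate on the remainder, a device also used in [16]. Moreau's decomposition, Proposition 4.3(i) and Lemma 2.1(ii) give

$$\alpha\mathbb B^*\subseteq E_k(z)+\mathrm T_S(z)+\eta\mathbb B^*.$$

This proves (4.6) for $m=1$. Multiplying the inclusion by $\theta:=1-\eta/\alpha$, we get

$$(\alpha-\eta)\mathbb B^*\subseteq\theta\big(E_k(z)+\mathrm T_S(z)\big)+(1-\theta)(\alpha-\eta)\mathbb B^*.$$

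Since $\theta E_k(z)+(1-\theta)E_{mk}(z)\subseteq E_{(m+1)k}(z)$, induction on $m$ gives (4.6). □

Proposition 4.3 is pointwise, so $k$ and $L$ may vary with $z$. The next corollary therefore needs no uniform Lipschitz constant. In particular, its assumption on $\Psi$ holds in the setting of Theorem 1.1.

**Corollary 4.5.** *Suppose that $\Psi$ is finite on a neighborhood of $S$, and let $\alpha>0$.*

(i) *If $X$ contains no copy of $\ell_1$, the following statements are equivalent:*

- (a) *Problem* (1.1) *has the global weak sharp minima property with modulus $\alpha$.*
- (b) *For each $z\in S$, $\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\mathrm{cl}\,E_\infty(z)$, the closure being taken in norm.*
- (c) *Condition* (N$_\infty$) *holds at each $z\in S$.*

*If also* (B1) *holds or $X$ is reflexive, they are equivalent to the validity of* (R$_\infty$) *at each $z\in S$.*

(ii) *Suppose that $X^*$ has type $p$ with constant $T$, and let $0<\eta<\alpha$. Let $L(z)>0$ be a Lipschitz constant of $\Psi$ near $z$, and put*

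$$k(z):=\big\lceil(2TL(z)/\eta)^{p/(p-1)}\big\rceil.$$

*Each of* (M$_{k(z)}$) *and* (N$_{k(z)}$), *imposed at all $z\in S$, is necessary for the global property with modulus $\alpha$ and sufficient for it with modulus $\alpha-\eta$.*

*Proof.* A finite lsc convex function on an open subset of a Banach space is locally Lipschitz. In (i) we have $\kappa_\infty=\tau_\infty=0$, so $\mu=\alpha$ for every $L$. In (ii), Lemma 2.1 gives $\kappa_{k(z)}L(z)\le\eta$. Now apply Proposition 4.3 at each $z$, and then Proposition 3.2(ii). □

### 4.3. Optimality of the constants and of the assumptions.

All our counterexamples in this subsection come from one construction.

**Lemma 4.6.** *Let $k\in\overline{\mathbb N}$, $\alpha>0$, $A\subseteq\mathbb B^*$ and $w\in\mathrm{cl}^*\mathrm{co}A$. Suppose that $\mathrm d(\mathbb R_+w,\mathrm{co}_kA)>\alpha$ and that all elements of $A$ vanish at a unit vector $v$. Let $h:\mathbb R\to\mathbb R_+$ be convex, $1$-Lipschitz and zero only at $0$. Then there is a problem* (1.1) *with $Y=A$ and $0\in S$ such that:*

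- *each $\phi_y$ is $1$-Lipschitz, and $y\mapsto\phi_y(x)$ is weak\*-continuous for each $x$;*
- *$\alpha\mathrm d_{S_F}\le r$ on $X$ for all finite $F\subseteq Y$ with $|F|\le k$;*
- *$r(tv)\le h(t)$ and $\mathrm d_S(tv)\ge|t|$ for all $t\in\mathbb R$.*

*Proof.* Choose $\alpha'$ with $\alpha<\alpha'<\mathrm d(\mathbb R_+w,\mathrm{co}_kA)$, and $\gamma\in(0,1)$ with $(1-\gamma)\alpha'-\gamma\ge\alpha$. Let $v^*$ be a unit functional with $\langle v^*,v\rangle=1$. Put

$$\Omega=X,\qquad D=\{x:\langle w,x\rangle\ge0\},\qquad f=\delta_D,\qquad\phi_y(x)=(1-\gamma)\langle y,x\rangle+\gamma h(\langle v^*,x\rangle).$$

The first property is clear. We have $\lambda=0$ and $0\in S$. Also $r=\Psi$ on $D$, and $r=+\infty$ elsewhere.

For $x\in D$ we have $\sup_{y\in A}\langle y,x\rangle\ge\langle w,x\rangle\ge0$. Hence $\Psi(x)\ge\gamma h(\langle v^*,x\rangle)$, and so $S\subseteq\ker v^*$. Since $r(tv)=\gamma h(t)$, the third property follows.

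The second property is trivial for $F=\emptyset$. Otherwise, the weak\*-closed convex set $\mathrm{co}F-\mathbb R_+w$ misses $\alpha'\mathbb B^*$. Separation gives a unit vector $d\in X$ with $\langle y,d\rangle\ge\alpha'$ for all $y\in F$, and $\langle w,d\rangle\le0$. Let $x\in D$ and $t=\Psi(x)/\alpha$. Then $x-td\in D$, and

$$\phi_y(x-td)\le\Psi(x)-t\big((1-\gamma)\alpha'-\gamma\big)\le0\quad\text{for each }y\in F.$$

Thus $\mathrm d_{S_F}(x)\le t$. □

**Theorem 4.7.** *Let $X$ be infinite-dimensional, $k\in\mathbb N$ and $0<\alpha<\tau_k(X)L$.*

(i) *Some problem with finitely many $L$-Lipschitz constraints satisfies $\alpha\mathrm d_{S_F}\le r$ on $X$ whenever $|F|\le k$, but fails the local weak sharp minima property at one of its solutions.*

(ii) *For each $\nu>0$, some problem with finitely many $L$-Lipschitz constraints satisfies* (N$_k$) *at every solution, but fails the local property with modulus $\nu$ at one of them.*

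*Proof.* By scaling the constraints, we may assume that $L=1$. Definition (2.1) supplies a finite set $A$ and a point $w$ as in Lemma 4.6. The vector $v$ exists because $\dim X=\infty$. The choice $h(t)=\sqrt{1+t^2}-1$ proves (i).

For (ii), take $h(t)=\theta|t|$ with $0<\theta<\min\{1,\nu\}$. The local property with modulus $\nu$ then fails at $0$. It remains to verify (N$_k$) at each $z\in S$.

Since $Y$ is finite, $K(z)=K_0(z)$. Hence each $x^*\in\alpha\mathbb B^*\cap\mathrm N_k(z)$ is normal at $z$ to some $S_F$ with $|F|\le k$. It follows that $\langle x^*,\cdot-z\rangle\le\alpha\mathrm d_{S_F}\le r$, so $x^*\in\partial r(z)$.

Next, let $d$ lie in the polar cone of $\mathrm N_\infty(z)$. Then $d\in\mathrm T_D(z)$, and the directional derivative of each active constraint at $z$ along $d$ is nonpositive. The set $D$ and the finitely many constraints are polyhedral, so $z+td\in S$ for small $t>0$. The bipolar theorem gives $\mathrm N_S(z)=\mathrm{cl}^*\mathrm N_\infty(z)$. □

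For the last theorem, consider the problems on $X$ whose constraints are $1$-Lipschitz. We call the *$k$-test conclusive* for a class of such problems if there is $\alpha\in(0,1)$ with the following property: every problem in the class that satisfies $\alpha\mathrm d_{S_F}\le r$ on $X$, for all finite $F$ with $|F|\le k$, has the global weak sharp minima property with some modulus.

**Theorem 4.8.** *Let $X$ be a Banach space.*

(i) *The $\infty$-test is conclusive for the problems satisfying* (B1) *if and only if $X$ contains no copy of $\ell_1$.*

(ii) *The $\infty$-test is conclusive for all index sets if and only if $X$ is reflexive.*

(iii) *For some finite $k$, the $k$-test is conclusive for the problems satisfying* (B1) *if and only if $X$ is B-convex.*

(iv) *For some finite $k$, the $k$-test is conclusive for all index sets if and only if $X$ is reflexive and B-convex.*

*Proof.* In each case, sufficiency follows from Theorem 4.4(II), since $\tau_\infty=0$ when $X$ contains no copy of $\ell_1$, and $\tau_k\to0$ when $X$ is B-convex.

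For necessity, fix $0<\alpha<\theta<1$. In (i) and (ii) we construct a set $A\subseteq\mathbb B^*$, vanishing at a unit vector $v$, such that

$$0\in\mathrm{cl}^*\mathrm{co}A,\qquad\mathrm d(0,\mathrm{co}A)\ge\theta.\tag{4.7}$$

Lemma 4.6, with $w=0$, $k=\infty$ and $h(t)=\sqrt{1+t^2}-1$, then gives a counterexample. It satisfies (B1) if $A$ is weak\*-compact.

(i) Suppose that $X$ contains $\ell_1$. We adapt the classical use of a nonatomic measure to separate weak\*-closed from norm-closed convex hulls (compare [10]). Take unit vectors $e_0,e_1,\dots$ with $\|\sum a_ne_n\|\ge\theta\sum|a_n|$, and put $v=e_0$. Let $(h_n)_{n\ge1}$ be dense in the unit ball of $C[0,1]$. Let $A_1$ consist of all $y\in\mathbb B^*$ such that, for some $t\in[0,1]$,

$$\langle y,e_0\rangle=0,\qquad\langle y,e_n\rangle=\theta h_n(t)\quad(n\ge1).$$

This set is weak\*-compact. By the Hahn–Banach theorem, every $t$ is represented by some $y_t\in A_1$. Let $b$ be a weak\* cluster point of the averages $\frac1m\sum_{j=1}^my_{j/m}$. Then $b\in\mathrm{cl}^*\mathrm{co}A_1$ and $\langle b,e_n\rangle=\theta\int_0^1h_n$ for $n\ge1$.

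The set $A:=(A_1-b)/2\subseteq\mathbb B^*$ is weak\*-compact, vanishes at $v$, and satisfies $0\in\mathrm{cl}^*\mathrm{co}A$. Any $u\in\mathrm{co}A$ involves finitely many points $t_i$. The unit ball of $C[0,1]$ contains functions that equal $1$ at all the $t_i$ and have integral arbitrarily close to $-1$. By density, $\|u\|\ge\sup_n\langle u,e_n\rangle\ge\theta$. This proves (4.7).

(ii) Suppose that $X$ is not reflexive, and fix any unit vector $v$. The quotient $Z=X/\mathbb Rv$ is not reflexive, and $Z^*=v^\perp$. By Riesz's lemma, some $\xi\in Z^{**}$ of norm one satisfies $\mathrm d(\xi,Z)>\theta$. Put

$$A:=\{y\in Z^*:\ \|y\|\le1,\ \langle\xi,y\rangle\ge\theta\}.$$

This set is convex, and its elements have norm at least $\theta$. For each finite-dimensional $E\subseteq Z$, the restriction of $\xi$ to $E^\perp$ has norm $\mathrm d(\xi,E)>\theta$. Hence $A$ meets $E^\perp$. Thus $0\in\mathrm{cl}^*A$, and (4.7) holds.

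(iii) If $X$ is not B-convex, it is infinite-dimensional and $\tau_k=1$ for every $k$. Theorem 4.7(i) gives a counterexample with finite $Y$.

(iv) If a $k$-test is conclusive, then so is the $\infty$-test. Necessity therefore follows from (ii) and (iii). □
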